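# Hardness of Improving the Trivial Bound in Semidefinite Rank Minimization and an Application to Quadratic Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded spectrahedron of $n\times n$ matrices with more than one point always contains a matrix of rank at most $n-1$. We prove that it is NP-hard to improve this bound by one, even when a solution of very low rank exists. For every fixed $\alpha\in(0,1)$, it is NP-hard to distinguish minimum rank at most $n^{\alpha}$ from minimum rank exactly $n-1$. It is also NP-hard to distinguish minimum rank at most three from minimum rank at least $n-n^{\alpha}$. The reductions are deterministic and produce strictly feasible instances with rational data of polynomial bit length.

These results limit the approximation theory of Y.-B. Zhao. The same gaps hold, after rounding, for his smoothed rank problem with an exponentially small parameter. His tractable case, in which a minimum rank element has the least Frobenius norm, does not extend to elements within a factor $1+2^{-n}$ of the least norm. We also settle his conjecture on quadratic equations in the negative: his sufficient condition for having only the zero solution is equivalent to the classical definiteness condition.

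## 1. Introduction

We write $S^n$ for the real symmetric $n\times n$ matrices, with inner product $\langle X,Y\rangle=\operatorname{tr}(X^TY)$. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the Frobenius norm (F-norm) by $\|\cdot\|_F$. The notation $X\succeq0$ ($X\succ0$) means that $X$ is positive semidefinite (definite). For a real Laurent polynomial $f$, we put $\bar f(t)=f(1/t)$ and denote the $\ell_1$ and $\ell_2$ norms of its coefficient vector by $|f|_1$ and $|f|_2$. The support of $f$ is the set of exponents occurring in it. Inputs are rational and written in binary, and NP-hardness refers to deterministic polynomial-time many-one reductions.

Our subject is the rank minimization problem
$$r^*=\min\{\operatorname{rank}(X): X\in C\}\tag{1.1}$$
over a bounded set of the form
$$C=\{X\in S^n:\ \mathcal A(X)=b,\ X\succeq0\},\tag{1.2}$$
where $\mathcal A:S^n\to R^p$ is linear. If $C$ has two points, the line through them leaves $C$ at a singular matrix. Thus $r^*\le n-1$, which we call the trivial bound.

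Zhao [15] proposed to replace the rank by
$$\phi_\varepsilon(X)=\operatorname{tr}\big(X(X^TX+\varepsilon I)^{-1}X^T\big)=\sum_i\frac{\sigma_i(X)^2}{\sigma_i(X)^2+\varepsilon},\tag{1.3}$$
where the $\sigma_i(X)$ are the singular values. He proved that the minimum $\phi_\varepsilon^*$ of this function over $C$ satisfies $\lceil\phi^*_\varepsilon\rceil=r^*$ for all small $\varepsilon>0$. He also proved that a semidefinite program with suitable parameters determines $r^*$ when some minimum rank element has the least F-norm in $C$. We ask how much can be achieved efficiently without that assumption.

Problem (1.1) is NP-hard, as are the related problems of sparse approximation [11] and low-rank semidefinite completion [4]. Several gaps are known as well. Sparsest solutions of linear systems cannot be approximated within $2^{\log^{1-\alpha}n}$ unless NP has quasi-polynomial algorithms [1]. For semidefinite completion, a gap of about two is NP-hard [8]. Guruswami, Ren and Tang [7] recently studied linear spaces of matrices over fixed finite fields. They separate rank one from any constant assuming $\mathrm P\ne\mathrm{NP}$. In characteristic two they separate it from $n^{c/\log\log n}$, assuming that NP has no subexponential algorithms. All these gaps leave room for algorithms that do far better than the trivial bound.

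In this paper we show that there is no such room for (1.2). For every fixed $\alpha\in(0,1)$, both of the following distinctions are NP-hard:
$$r^*\le3\quad\text{versus}\quad r^*\ge n-n^\alpha,\tag{1.4}$$
$$r^*\le n^\alpha\quad\text{versus}\quad r^*=n-1.\tag{1.5}$$
The value $n-1$ cannot be increased unless $C$ is allowed to be a single point. It is also within two of the Barvinok–Pataki bound $\sqrt{2p}$ [2, 12] when the $p$ equations are independent.

The proof uses no PCP theorem. It starts from Plaisted's encoding of satisfiability by sparse polynomials [13]. We then construct a Toeplitz-type moment matrix whose leading block can be nearly singular only if certain moments of exponentially high order come approximately from a measure. This step is related to flat extensions [3], which also underlie [7], and to the sparse trigonometric lifts of [5]. Finally, we add a small perturbation that has rank one at a true solution but has a definite displacement, in the sense of [10], when no solution exists. This excludes all large kernels. A further rank-one correction, similar in effect to the derivative relaxations in [14], leads from (1.4) to (1.5).

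As an application we consider the system
$$x^TA_ix=0,\quad i=1,\dots,m,\quad x\in R^n,\tag{1.6}$$
with $A_i\in S^n$. It has only the zero solution if
$$\sum_{i=1}^m\mu_iA_i\succ0\quad\text{for some }\mu\in R^m.\tag{1.7}$$
Hiriart-Urruty [9] asked for milder sufficient conditions. Zhao derived one from his theory and conjectured that it is milder than (1.7). We prove that the two are equivalent, and we give a limit that applies to every efficiently checkable condition.

Section 2 proves the result on nearly singular Toeplitz matrices. Section 3 establishes (1.4) and (1.5) and their consequences for (1.3). Quadratic equations are treated in section 4, and section 5 concludes.

## 2. Nearly singular Toeplitz matrices

This section turns a Boolean formula into a moment problem on the unit circle. We begin with a quantitative form of Plaisted's encoding [13].

**Lemma 2.1.** *From a 3-CNF formula one can compute, in polynomial time, the nonzero terms of a rational polynomial $F$ with $F(0)\ge1$ and integers $1=k_1<\dots<k_N$ with the following properties.*

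(i) *Each $k_j$ with $j>1$ equals $k_i+k_h$ for some $i,h<j$. Every positive exponent of $F$ is one of the $k_j$.*

(ii) *If the formula is satisfiable, then $F(\zeta)=0$ for some $\zeta$ with $|\zeta|=1$.*

(iii) *If it is unsatisfiable, then $\operatorname{Re}F\ge1$ on the unit circle.*

*Proof.* Let the formula have $\nu$ variables and $m\geq 1$ clauses. Let $p_1,\dots,p_\nu$ be the first $\nu$ primes and $M$ their product. Put
$$\chi_j(t)=\frac1{p_j}\sum_{l=0}^{p_j-1}t^{lM/p_j}.$$
At $t=e^{2\pi ia/M}$ this equals $1$ if $p_j$ divides $a$, and $0$ otherwise. By the Chinese remainder theorem, every truth assignment arises at some $M$th root of unity.

For each clause, take the product of the factors $\chi_j$ or $1-\chi_j$ that indicates its violation. Let $U$ be the sum of these products. It has at most $mp_\nu^3$ terms, degree at most $3M$, and $|U|_1\le8m$. Define
$$F=2U+2880\,m^2(1-t^M).$$
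Then $F(0)\ge1$, and (ii) holds.

Any point of the circle lies at angular distance $u/M$ from an $M$th root of unity, for some $u\in[0,\pi]$. On this interval $1-\cos u\ge u^2/5$. Hence, for an unsatisfiable formula,
$$\operatorname{Re}F\ge2-48mu+576m^2u^2=1+(1-24mu)^2\ge1 .$$
For (i), take the powers of two up to $3M$, together with the partial sums of the binary expansions of the exponents of $F$. ∎

Fix these data and an integer $\ell\ge1$, to be chosen later. Put
$$c=4N,\qquad d=c\ell,\qquad B=\{0,c,2c,\dots,d\}\cup\{1,\dots,c-1\},$$
$$\Omega=\{0,1,\dots,d+c-1\}\ \cup\ \bigcup_{j=1}^N(k_j+B).$$
Every integer $a\in[0,d]$ has a representation
$$a=b-b',\qquad b\in\{0,c,\dots,d\},\quad 0\le b'<c.\tag{2.1}$$
We also fix the numbers
$$n=(d+1)+N(\ell+1)+(N+1)(c-1),$$
$$K=\big(4(k_N+d)\big)^d\,10^{n^2}\,\big\lceil|F|_1\big\rceil,\qquad \delta=K^{-8N-24}.\tag{2.2}$$
Their bit lengths are polynomial in $\ell$ and the size of the formula. The inequalities $K\ge100\,n^29^n|F|_1$ and $\delta\le K^{-32}$ will be used without comment.

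By a *functional* we mean a real linear functional $L$ on Laurent polynomials with $L(1)=1$ and $L(\bar f)=L(f)$. It is *positive on $\Omega$* if $L(f\bar f)\ge0$ for every $f$ supported in $\Omega$. Let $L_0(f)$ be the constant coefficient of $f$, which is the mean of $f$ over the unit circle.

We use the Carathéodory–Toeplitz theorem [6] in the following form. If $L(p\bar p)\ge0$ for all polynomials $p$ of degree at most $d$, then some probability measure $\mu$ on the unit circle satisfies $L(t^k)=\int t^k\,d\mu$ for $|k|\le d$. The main result of this section shows that, in the nearly singular case, $\mu$ also accounts for the moments of orders $k_j$.

**Theorem 2.2.** *Let $L$ be positive on $\Omega$, and let $\mu$ be as above. Suppose that $L(p\bar p)\le\delta$ for some polynomial $p$ of degree at most $d$ with $|p|_2=1$. Then*
$$\Big|L(t^{k_j})-\int t^{k_j}\,d\mu\Big|\le K^{-2},\qquad j=1,\dots,N.$$

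*Proof.* The symmetric form $(f,g)=L(f\bar g)$ satisfies the Cauchy–Schwarz inequality for $f,g$ supported in $\Omega$.

*Step 1: moving the roots to the circle.* Write $p=p_0\prod_{i=1}^{d'}(t-z_i)$. Put $\zeta_i=z_i/|z_i|$, with $\zeta_i=1$ if $z_i=0$, and let
$$q=(t-1)^{d-d'}\prod_{i=1}^{d'}(t-\zeta_i).$$
This polynomial is real and monic of degree $d$, and $\bar q=\pm t^{-d}q$. For $|t|=1$ we have
$$|t-z_i|^2=(1-|z_i|)^2+|z_i|\,|t-\zeta_i|^2\ge\tfrac14(1+|z_i|)^2|t-\zeta_i|^2 .$$
Since $|p_0|\prod_i(1+|z_i|)\ge|p|_1\ge1$, it follows that $|q|\le2^d|p|$ on the circle. Therefore
$$(q,q)=\int|q|^2\,d\mu\le\beta^2,\qquad\text{where }\beta=2^d\sqrt\delta\le1 .$$

*Step 2: computing modulo $q$.* Let $k\in\{0,\pm k_1,\dots,\pm k_N\}$. We claim that
$$|L(t^{k-a}q)|\le\beta\qquad\text{for }0\le a\le d.\tag{2.3}$$
If $k\le0$, then (2.1) gives $L(t^{k-a}q)=(t^{b'}q,\ t^{b-k})$. Both arguments are supported in $\Omega$, so (2.3) follows from Cauchy–Schwarz. The case $k>0$ reduces to this one, because $\overline{t^{k-a}q}=\pm t^{-k-(d-a)}q$.

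Congruences below are modulo $q$ in the ring of Laurent polynomials. They are preserved by $f\mapsto\bar f$. For each integer $l$, write
$$t^l=\rho_l+q\,u_l,$$
where $\rho_l$ is the unique polynomial of degree less than $d$ congruent to $t^l$. For $l\ge0$, $u_l$ is the usual quotient. For $l<0$, it is $t^l$ times the part of degree less than $|l|$ of the power series $1/q$.

In both cases the coefficients of $u_l$ are, up to sign, complete symmetric polynomials in the roots of $q$, of distinct degrees less than $|l|$. Thus $|u_l|_1\le\binom{|l|+d-1}{d}\le|l|^d$. Since $|q|_1\le2^d$, we obtain
$$|u_l|_1\le K,\qquad|\rho_l|_1\le K\qquad\text{for }|l|\le k_N+d.\tag{2.4}$$

Now let $f\equiv g$, with both supported in $[-d,d]$ and $|f|_1,|g|_1\le K^3$. Writing $f-g=\sum_l\lambda_lt^l$, we have $f-g=q\sum_l\lambda_lu_l$. Each $u_l$ here is supported in $[-d,0]$. So (2.3) and (2.4) give
$$|L(t^kf)-L(t^kg)|\le\gamma:=2K^4\beta\qquad\text{for }k\in\{0,\pm k_1,\dots,\pm k_N\}.\tag{2.5}$$

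*Step 3: propagating the error.* For $b\in B$ put
$$D_{j,b}=t^{k_j+b}-\rho_{k_j+b},\qquad v_j=1-L(t^{k_j}\rho_{-k_j}).$$
Each $D_{j,b}$ is supported in $\Omega$, and
$$(D_{j,b},D_{j,b})=1-2L\big(t^{k_j}\cdot t^b\bar\rho_{k_j+b}\big)+L\big(\rho_{k_j+b}\,\bar\rho_{k_j+b}\big).$$
Here $t^b\bar\rho_{k_j+b}\equiv\rho_{-k_j}$ and $\rho_{k_j+b}\bar\rho_{k_j+b}\equiv1$. By (2.5), the right-hand side is within $3\gamma$ of $2v_j$. Hence $\omega_j=\sqrt{2v_j+3\gamma}$ is real, and
$$(D_{j,b},D_{j,b})\le\omega_j^2\qquad\text{for all }b\in B.\tag{2.6}$$
Since $k_1=1$ and $t\rho_{-1}\equiv1$, we have $|v_1|\le\gamma$, and so $\omega_1\le3\sqrt\gamma$.

Let $k_j=k_i+k_h$ with $i,h<j$, and write $\rho_{-k_h}=\sum_{a=0}^{d-1}\lambda_at^a$. Represent each $a$ as $b_a-b_a'$ by (2.1), and consider
$$\Sigma=\sum_a\lambda_a\,\big(D_{j,b_a},D_{i,b'_a}\big).$$
By (2.4) and (2.6), $|\Sigma|\le K\omega_i\omega_j$. Expanding the products gives
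$$\Sigma=L(t^{k_h}\rho_{-k_h})-L(t^{k_j}f_1)-L(t^{-k_i}f_2)+L(f_3),$$
where
$$f_1=\sum_a\lambda_at^{b_a}\bar\rho_{k_i+b'_a}\equiv\rho_{-k_j},\qquad f_2=\sum_a\lambda_at^{-b'_a}\rho_{k_j+b_a}\equiv\bar\rho_{-k_i},$$
$$f_3=\sum_a\lambda_a\,\rho_{k_j+b_a}\,\bar\rho_{k_i+b'_a}\equiv1 .$$
All three are supported in $[-d,d]$ and have $\ell_1$ norm at most $K^3$. By (2.5), $\Sigma$ is within $3\gamma$ of
$$(1-v_h)-(1-v_j)-(1-v_i)+1=v_i+v_j-v_h.$$
Using $-2v_i\le3\gamma$, we get $\omega_j^2\le2K\omega_i\omega_j+\omega_h^2+9\gamma$. It follows that
$$\omega_j\le2K\omega_i+\omega_h+3\sqrt\gamma .$$
By induction, $\omega_j\le(3K)^j\sqrt\gamma$ for every $j$.

*Step 4: comparing with $\mu$.* Since $L(\rho_{k_j})=\int\rho_{k_j}d\mu$, we have
$$L(t^{k_j})-\int t^{k_j}d\mu=(D_{j,0},1)-\int q\,u_{k_j}\,d\mu .$$
The absolute value of the right-hand side is at most
$$\omega_j+K\beta\le K^{2N+3}\sqrt\beta\le K^{2N+4}\delta^{1/4}=K^{-2}.\qquad∎$$

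We need this result in a form that tolerates a small violation of positivity.

**Corollary 2.3.** *Let the formula be unsatisfiable. Suppose that a functional $L$ satisfies $L(F)<1/4$, and that $L(f\bar f)\ge-4n\delta^2|f|_2^2$ for all $f$ supported in $\Omega$. Then*
$$L(p\bar p)\ge\tfrac12\delta\,|p|_2^2$$
*for every polynomial $p$ of degree at most $d$.*

*Proof.* Put $a=4n\delta^2$. The functional $L'=(L+aL_0)/(1+a)$ is positive on $\Omega$, and $L'(F)<1/4+a|F|_1<1/2$. If Theorem 2.2 applied to $L'$, then Lemma 2.1 would give
$$L'(F)\ge\int\operatorname{Re}F\,d\mu-|F|_1K^{-2}>1/2 .$$
So $L'(p\bar p)>\delta$ whenever $|p|_2=1$. For such $p$ we obtain $L(p\bar p)\ge\delta-a\ge\delta/2$. ∎

## 3. Inapproximability of the rank minimization problem (1.1)

Corollary 2.3 controls one block of a moment matrix. The remaining rows could still have a large kernel. In this section we remove that kernel by a small perturbation, and then derive the hardness results.

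We assign an exponent $e(a)\in\Omega$ to each row index $a=1,\dots,n$. The rows are divided into *strings*, along which the exponents increase in steps of $c$.

- The *main rows* have exponents $0,1,\dots,d$. They form $c$ strings, one for each residue modulo $c$. Row $1$ is the main row with exponent $0$.
- For each $j$ there is a *remote string* with exponents $k_j,k_j+c,\dots,k_j+d$.
- For $1\le b<c$, there is a string of length one with exponent $d+b$, and one with exponent $k_j+b$ for each $j$.

Every element of $\Omega$ occurs as an exponent, possibly more than once. The number of strings is
$$s=c+N+(N+1)(c-1)=4N^2+8N-1,$$
which does not depend on $\ell$.

Number the remote rows consecutively, string after string, by $\pi(a)=0,1,\dots,N(\ell+1)-1$. With $\xi=(t+t^{-1})/2$, put
$$f_x=\sum_ax_at^{e(a)},\qquad P_x=\sum_{a\text{ remote}}x_a\xi^{\pi(a)}\qquad(x\in R^n).$$
For a functional $L$, define $T(L),H(L)\in S^n$ by
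$$y^TT(L)x=L(f_x\bar f_y),\qquad y^TH(L)x=L(P_xP_y).$$
Let $G$ be the diagonal matrix with entries $m,m-1,\dots,1$ along each string of length $m$. Let $E$ be the $n\times s$ matrix whose columns $E_1,\dots,E_s$ are the indicator vectors of the strings. Set
$$X(L)=T(L)+\delta^2H(L)+\delta^7L(F)\,G,\qquad Y(L)=X(L)+\delta^7EE^T.\tag{3.1}$$
Since $2N(\ell+1)\le d$, the matrix $H(L)$ involves only moments of order at most $d$. Thus $X(L)$ and $Y(L)$ are affine functions, with rational coefficients, of the free variables $L(t^k)$, $0<k\in\Omega-\Omega$.

The next identity is the reason for this construction. The Toeplitz part contributes nothing to it, so the two small terms of $X(L)$ determine its sign.

**Lemma 3.1.** *Let $E^Tx=0$. Along each string, let $g$ be the sequence of partial sums of $x$, so that $x_a=g_a-g_{a-1}$, and put $y_a=g_a+g_{a-1}$. Here $g_{a-1}$ is the preceding entry of the string, or $0$ at its first row. Let $h=\frac12(t-t^{-1})P_g$. Then*
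$$y^TX(L)x=\delta^2L(h\bar h)+\delta^7L(F)\|g\|^2.\tag{3.2}$$
*Moreover, $h$ is a power of $t$ times a polynomial of degree at most $d$. If $x'$ is the part of $x$ on the remote rows, then*
$$\|x\|,\|y\|\le2\|g\|,\qquad\|g\|\le n\|x\|,\qquad 9^{-n}\|x'\|^2\le|h|_2^2\le n\|g\|^2.\tag{3.3}$$

*Proof.* Since $E^Tx=0$, the vector $g$ vanishes at the last row of every string. Hence
$$f_x=(1-t^c)f_g,\quad f_y=(1+t^c)f_g,\quad P_x=(1-\xi)P_g,\quad P_y=(1+\xi)P_g .$$
The product $f_x\bar f_y=(t^{-c}-t^c)f_g\bar f_g$ changes sign under $t\mapsto1/t$, so $y^TT(L)x=0$. Also $P_xP_y=(1-\xi^2)P_g^2=h\bar h$. Summation by parts gives
$$y^TGx=\sum_aG_{aa}(g_a^2-g_{a-1}^2)=\|g\|^2.$$
This proves (3.2). The support of $h$ lies in $[-N(\ell+1),N(\ell+1)]$, an interval of length at most $d$.

The first two estimates in (3.3) follow directly from the definitions. Since $|\xi|_1=1$, we also have $|h|_2\le|h|_1\le\sqrt n\|g\|$.

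For the remaining estimate, expand $P_g=\sum_{j<n}\lambda_jU_j(\xi)$ in Chebyshev polynomials of the second kind. From $(t-t^{-1})U_j(\xi)=t^{j+1}-t^{-j-1}$ we get $|h|_2^2=\frac12\sum_j\lambda_j^2$. The recurrence $U_{j+1}=2\xi U_j-U_{j-1}$ shows that the coefficients of $U_j$ have $\ell_1$ norm at most $3^j$. So the remote part $g'$ of $g$ satisfies
$$\|x'\|^2\le4\|g'\|^2\le4\Big(\sum_{j<n}3^j|\lambda_j|\Big)^2\le\frac{9^n}2\sum_j\lambda_j^2=9^n|h|_2^2.\qquad∎$$

Positive semidefiniteness supplies the bounds needed to apply this identity. Note that $X(L)\succeq0$ implies $Y(L)\succeq0$.

**Lemma 3.2.** *If $Y(L)\succeq0$, then the following hold.*

(i) *The entries of $X(L)$ and $Y(L)$ are at most $2+4\delta^2$ in absolute value, and $|L(F)|\le2|F|_1$.*

(ii) *$L(f\bar f)\ge-4n\delta^2|f|_2^2$ for every $f$ supported in $\Omega$.*

(iii) *$L(p\bar p)\ge-3n|F|_1\delta^7|p|_2^2$ for every polynomial $p$ of degree at most $d$.*

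*Proof.* The diagonal entries of $T(L)$ equal $1$. Let $M\ge1$ be the largest absolute value of an entry of $T(L)$. The entries of $H(L)$ are at most $M$ in absolute value, and $|L(F)|\le M|F|_1$. Thus the entries of $X(L)-T(L)$ and $Y(L)-T(L)$ are at most $2\delta^2M$ in absolute value.

In a positive semidefinite matrix, no entry exceeds the largest diagonal entry in absolute value. Therefore $M-2\delta^2M\le1+2\delta^2M$, which gives $M\le2$ and (i).

It follows that $T(L)\succeq-4n\delta^2I$. Choosing one row for each exponent yields (ii). On the main rows $H(L)$ vanishes, and $\|G\|,\|EE^T\|\le n$. This yields (iii). ∎

We can now show that, for an unsatisfiable formula, no kernel meets a certain fixed subspace of codimension $s$.

**Lemma 3.3.** *Let the formula be unsatisfiable, and let $Y(L)\succeq0$. Then*
$$\|X(L)x\|\ge\delta^8\|x\|\qquad\text{whenever }E^Tx=0.$$

*Proof.* Write $X=X(L)$, take $\|x\|=1$, and use the notation of Lemma 3.1.

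First suppose that $L(F)\ge1/4$. By (3.2), (3.3) and Lemma 3.2(iii),
$$2\|g\|\,\|Xx\|\ge y^TXx\ge\delta^7\big(\tfrac14-3n^2|F|_1\delta^2\big)\|g\|^2\ge\tfrac15\delta^7\|g\|^2 .$$
Since $\|g\|\ge1/2$, we get $\|Xx\|\ge\delta^7/20\ge\delta^8$.

Now suppose that $L(F)<1/4$, and assume that $\|Xx\|<\delta^8$. Corollary 2.3 applies by Lemma 3.2(ii). Together with (3.2) and (3.3), it gives
$$\tfrac12\delta^39^{-n}\|x'\|^2\le\delta^2L(h\bar h)\le2n\delta^8+2n^2|F|_1\delta^7 .$$
Hence $\|x'\|\le K\delta^2$.

The vector $x$ vanishes on strings of length one, so $x''=x-x'$ is supported on the main rows. By Corollary 2.3 again,
$$x''^TXx''\ge\big(\tfrac12\delta-2n|F|_1\delta^7\big)\|x''\|^2\ge\tfrac14\delta\|x''\|^2 .$$
Since $\|X\|\le3n$, we obtain
$$\tfrac14\delta\|x''\|\le\|Xx''\|\le\delta^8+3nK\delta^2 .$$
Thus $\|x'\|$ and $\|x''\|$ are both less than $1/2$, contradicting $\|x\|=1$. ∎

Our first main result follows.

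**Theorem 3.4.** *For every fixed $\alpha\in(0,1)$, it is NP-hard to distinguish $r^*\le3$ from $r^*\ge n-n^\alpha$ for sets of the form (1.2). This remains true when $C$ is bounded and a rational positive definite element of $C$ is part of the input.*

*Proof.* Given a formula, choose $\ell=(s(s+3))^{\lceil1/\alpha\rceil}$. Then $n$ is polynomial in the size of the formula, and
$$s(s+3)\le n^\alpha.\tag{3.4}$$
Let $C$ be the set of positive semidefinite matrices of the form $X(L)$. Gaussian elimination gives a description (1.2) in polynomial time. By Lemma 3.2, $C$ is bounded. It contains $X(L_0)\succ0$, because $T(L_0)\succeq0$, $H(L_0)\succeq0$, $L_0(F)\ge1$ and $G\succeq I$.

If the formula is satisfiable, take $\zeta$ from Lemma 2.1(ii) and put $L(f)=\operatorname{Re}f(\zeta)$. Then $L(F)=0$ and $P_x(\zeta)$ is real. Consequently,
$$x^TX(L)x=(\operatorname{Re}f_x(\zeta))^2+(\operatorname{Im}f_x(\zeta))^2+\delta^2P_x(\zeta)^2 .$$
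So $X(L)\in C$, and its rank is at most three.

If the formula is unsatisfiable, Lemma 3.3 applies to every $X\in C$. By the minimax principle, $X$ has at least $n-s$ eigenvalues that are at least $\delta^8$. Hence $r^*\ge n-s\ge n-n^\alpha$. ∎

In particular, $r^*$ cannot be approximated within a factor $n/4$ in polynomial time unless $\mathrm P=\mathrm{NP}$.

Because the subspace in Lemma 3.3 does not depend on $L$, we can reduce the dimension of the kernel from $s$ to one.

**Theorem 3.5.** *For every fixed $\alpha\in(0,1)$, it is NP-hard to distinguish $r^*\le n^\alpha$ from $r^*=n-1$ for sets of the form (1.2). This remains true when $C$ is bounded and a rational positive definite element of $C$ is part of the input.*

*Proof.* Keep the parameters of the previous proof. The new instance has order $sn$. Let $w\in R^{sn}$ be obtained by stacking $E_1,\dots,E_s$, and put
$$Z(L)=I_s\otimes Y(L)-\frac{\delta^7}{s}\,ww^T .$$
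For $z=(z_1,\dots,z_s)$ we have $(w^Tz)^2\le s\sum_i\|E^Tz_i\|^2$. Therefore
$$I_s\otimes X(L)\preceq Z(L)\preceq I_s\otimes Y(L).\tag{3.5}$$

Let $C$ be the set of positive semidefinite matrices of the form $Z(L)$. By (3.5) and Lemma 3.2, $C$ is bounded and contains $Z(L_0)\succ0$. The free variable $L(t)$ is an entry of $Z(L)$, so $C$ has more than one point. Thus $r^*\le sn-1$.

If the formula is satisfiable, take the same $L$ as before. Then $X(L)\succeq0$ and $\operatorname{rank}Y(L)\le s+3$. By (3.4) and (3.5), $Z(L)$ belongs to $C$ and has rank at most $s(s+3)\le(sn)^\alpha$.

Suppose the formula is unsatisfiable and $Z(L)\succeq0$. Write $Y=Y(L)$. The diagonal blocks of $Z(L)$ give $Y\succeq\delta^7E_iE_i^T/s$ for every $i$. Averaging over $i$, we get
$$Y\succeq\frac{\delta^7}{s^2}EE^T .$$
Assume that $Y$ has a unit eigenvector $z$ with eigenvalue at most $\delta^{25}$. Then $\|E^Tz\|\le s\delta^9$. Let $x$ be the orthogonal projection of $z$ onto $\ker E^T$. Since $E^TE\succeq I$, we have $\|z-x\|\le s\delta^9$. Lemma 3.3 now gives
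$$\delta^8(1-s\delta^9)\le\|X(L)x\|=\|Yx\|\le\delta^{25}+3ns\delta^9,$$
which is false. Thus $Y\succ\delta^{25}I$.

The quadratic forms of $Z(L)$ and $I_s\otimes Y$ agree on the hyperplane $w^\perp$. Hence $Z(L)$ has at least $sn-1$ eigenvalues greater than $\delta^{25}$, and $r^*=sn-1$. ∎

Both proofs bound the relevant eigenvalues from below. They therefore apply to Zhao's approximation problem with an explicit parameter.

**Corollary 3.6.** *Fix $\alpha\in(0,1)$. Given a bounded set (1.2) and a rational $\varepsilon>0$ in binary, it is NP-hard to distinguish $\phi_\varepsilon^*\le3$ from $\phi_\varepsilon^*>n-n^\alpha$. It is also NP-hard to distinguish $\phi_\varepsilon^*\le n^\alpha$ from $\phi_\varepsilon^*>n-2$.*

*Proof.* Take $\varepsilon=\delta^{51}$. For satisfiable formulas, use $\phi_\varepsilon(X)\le\operatorname{rank}(X)$.

For unsatisfiable formulas, each eigenvalue that is at least $\delta^{25}$ contributes more than $1-\delta$ to (1.3). In both constructions the order of the matrices is less than $1/\delta$. So $\phi_\varepsilon^*>n-s-1\ge n-n^\alpha$ in the first construction, and $\phi^*_\varepsilon>sn-2$ in the second. ∎

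Finally, the least-norm assumption of [15, Theorem 3.1] cannot be relaxed even by an exponentially small factor.

**Corollary 3.7.** *Theorems 3.4 and 3.5 remain true under the additional promise that*
$$\|X\|_F\le(1+2^{-n})\min_{X'\in C}\|X'\|_F\qquad\text{for all }X\in C.$$

*Proof.* Let $n'\le n^2$ be the order of the matrices in either construction. By (3.1) and Lemma 3.2, a feasible matrix has entries at most $3$ in absolute value, and its first diagonal entry is within $\delta$ of $1$.

Multiply the first row and the first column by $1/\delta$. This preserves ranks, boundedness, definiteness and the form (1.2). Every resulting matrix satisfies $\big|\delta^2\|X\|_F-1\big|\le4n'\delta$. Since $\delta\le10^{-32n'}$, the ratio of any two of these norms is at most $1+2^{-n'}$. ∎

**Remark 3.8.** The bound in Theorem 3.4 cannot come from a dimension count. Complex symmetric matrices of corank at least $k$ form a cone of codimension $k(k+1)/2$. The matrices $X(L)$ span a space of dimension at least $d$, which is of order $n$. Its complexification therefore contains nonzero matrices whose corank is at least of order $\sqrt n$. For an unsatisfiable formula and small $\alpha$, it is the sign in (3.2) that keeps all of them out of the real positive semidefinite cone.

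## 4. Application to systems of quadratic equations

For the system (1.6), let $r_0$ be the least rank of a nonzero solution of
$$\langle A_i,X\rangle=0,\quad i=1,\dots,m,\quad X\succeq0,\tag{4.1}$$
with $r_0=\infty$ if there is none. Zero is the only solution of (1.6) exactly when $r_0\ge2$ [15, Lemma 4.1]. Condition (1.7) holds exactly when $r_0=\infty$ [16, Lemma 3.2]. A milder sufficient condition must therefore cover some systems with $2\le r_0<\infty$.

The condition of [15, Theorem 4.3] asks for numbers $\eta,\varepsilon>0$, $t_1\ge0$, $t_2\le0$, a vector $\mu\in R^m$, and matrices $\Phi,Q\in S^n$ and $V,\Theta\in R^{n\times n}$ such that
$$\Big\lceil\operatorname{tr}\Phi-\varepsilon\operatorname{tr}Q+t_1+\sqrt n\,t_2-\frac1\eta\Big\rceil\ge2,\tag{4.2}$$
$$\sum_i\mu_iA_i-(t_1+t_2)I-(V+V^T)\succeq0,\tag{4.3}$$
$$\begin{pmatrix}-\Phi&V-\Theta\\V^T-\Theta^T&\frac1\eta I-Q\end{pmatrix}\succeq0,\qquad\begin{pmatrix}I&\Theta\\\Theta^T&Q\end{pmatrix}\succeq0.\tag{4.4}$$
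In [15], these three matrices are the diagonal blocks of one positive semidefinite matrix whose other blocks are free. That requirement is equivalent to (4.3)–(4.4). The next result disproves the conjecture that this condition is milder than (1.7).

**Theorem 4.1.** *For all $m$ and $n$, conditions (4.2)–(4.4) can be satisfied if and only if (1.7) holds.*

*Proof.* The "if" direction was observed in [15]. Take $\Phi=Q=V=\Theta=0$, $t_2=0$ and $t_1=2+1/\eta$, and scale $\mu$ up.

Conversely, suppose that (1.7) fails. Then (4.1) has a solution $X$ with $\operatorname{tr}X=1$. Since $X^2\preceq X$, the matrices
$$X,\qquad\begin{pmatrix}I&X\\X&X\end{pmatrix},\qquad\begin{pmatrix}X&X\\X&X+\varepsilon I\end{pmatrix}$$
are positive semidefinite. Taking their inner products with the matrices in (4.3) and (4.4) gives
$$\begin{aligned}
-(t_1+t_2)-2\langle V,X\rangle&\ge0,\\
-\operatorname{tr}\Phi+2\langle V-\Theta,X\rangle+1/\eta-\langle Q,X\rangle&\ge0,\\
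1+2\langle\Theta,X\rangle+\langle Q,X\rangle+\varepsilon\operatorname{tr}Q&\ge0.
\end{aligned}$$
Adding these inequalities, we obtain
$$\operatorname{tr}\Phi-\varepsilon\operatorname{tr}Q+t_1+t_2-1/\eta\le1.$$
Since $\sqrt n\,t_2\le t_2$, condition (4.2) fails. ∎

The results of section 3 restrict every other efficient method as well.

**Theorem 4.2.** *For rational systems (1.6), it is NP-hard to distinguish*

(i) *$r_0\le n^\alpha$ from $r_0=n-1$, for every fixed $\alpha\in(0,1)$;*

(ii) *$r_0=1$ from $r_0\ge n/10$.*

*Proof.* Take a set $C$ from Theorem 3.4 or 3.5, with its element $X_0\succ0$. Its direction space is $\ker\mathcal A$. Let the $A_i$ be a basis of the orthogonal complement of $W=\operatorname{span}(X_0)+\ker\mathcal A$.

Consider a positive semidefinite element $X=\lambda X_0+D$ of $W$, where $D\in\ker\mathcal A$. If $\lambda\le0$, then $D\succeq0$. Boundedness of $C$ then forces $D=0$, and so $X=0$. If $\lambda>0$, then $X/\lambda\in C$. Moreover $0\notin C$, since otherwise $C$ would contain the ray through $X_0$. Hence $r_0=r^*$, and (i) follows from Theorem 3.5.

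For (ii), use Theorem 3.4 with $\alpha=1/2$; its instances have $n\ge100$. Consider the system in $3n$ unknowns with matrices $I_3\otimes A_i$.

If $r^*\le3$, some nonzero $X=\sum_{j=1}^3x_jx_j^T$ solves (4.1). Then $(x_1,x_2,x_3)$ is a nonzero solution of the new system.

Suppose instead that $r^*\ge n-\sqrt n$. Let $\widehat X$ be a nonzero positive semidefinite solution of the linear equations associated with the new system. The sum of its three diagonal blocks is a nonzero solution of (4.1). Thus
$$3\operatorname{rank}(\widehat X)\ge n-\sqrt n\ge0.9\,n,$$
that is, $\operatorname{rank}(\widehat X)\ge3n/10$. ∎

**Remark 4.3.** Unless $\mathrm P=\mathrm{NP}$, every polynomial-time checkable sufficient condition for (1.6) to have only the zero solution misses some systems with $r_0\ge n/10$. Unless $\mathrm{NP}=\mathrm{coNP}$, the same holds for conditions verified in polynomial time from a certificate of polynomial length.

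## 5. Conclusions

For rank minimization over bounded, strictly feasible spectrahedra, it is NP-hard to separate minimum rank $n-1$ from minimum rank at most $n^\alpha$. It is likewise NP-hard to separate minimum rank at least $n-n^\alpha$ from minimum rank at most three. These gaps carry over to Zhao's smoothed problem, and they persist when all feasible matrices have nearly the least F-norm. His semidefinite test for quadratic equations coincides with the classical definiteness test.

Our reductions use coefficients with polynomially many digits and an exponentially small $\varepsilon$. They do not establish strong NP-hardness, and they do not cover affine feasible sets without the semidefinite constraint. We have not determined whether three can be lowered to one in (1.4), or whether $n^\alpha$ can be replaced by a constant in (1.5).
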